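# Additive regularity revisited: a shape-independent modulus of linear regularity for compact convex sets in random position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Deng showed that finitely many closed convex sets in $\mathbb R^n$ whose normal cones are additively regular are boundedly linearly regular. Their theorem does not estimate the modulus, which can be arbitrarily small. We show that in most positions it is at least of order $1/n$, whatever the shapes, sizes and number of the sets. Let $n,N\ge2$, and take $N$ compact convex subsets of $\mathbb R^n$ whose codimensions sum to at most $n$. Place them according to the invariant measure on rigid motions, conditioned on having a common point. Then their linear regularity constant exceeds $t$ with probability at most $(12n/t)^2$. The factor $n^2$ is optimal in order for every $N$, and the decay $t^{-2}$ is exact for every such collection that contains no singleton.

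**Key words.** linear regularity – additive regularity – weak sharp minima – property (G) – kinematic formula – Hardy inequality

**Mathematics Subject Classification:** 90C25, 90C31, 52A22, 60D05

## 1. Introduction

This paper concerns the modulus in the main theorem on linear regularity of Burke and Deng [5, Theorem 7]. That theorem derives strong CHIP, a locally uniform property (G), and bounded linear regularity from additive regularity of the normal cones. Its proof is by compactness and gives no value for the modulus. Since the modulus controls the convergence rate of projection methods [2], one would like to know how large it is.

Dual characterizations of linear regularity have been developed in great generality [3, 10, 12, 19], and there are formulas or estimates for the constant in terms of the data for polyhedra [14] and for semidefinite systems [13]. For general convex sets, the standard estimates go back to Gubin, Polyak and Raik [8] and Robinson [16]. They bound the constant by the ratio of a size to a depth of overlap. When the sets are placed at random, this gives a tail of order $1/t$ with a factor that depends on the sets, which is too weak to give a finite mean. The closest probabilistic result known to us is due to Amelunxen and Bürgisser [1]. For the Grassmann condition number of a convex cone and a random subspace, they obtain a tail of order $1/t$ with a factor independent of the cone. See [4] for the surrounding theory.

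We consider $N\ge2$ compact convex sets in $\mathbb R^n$, $n\ge 2$, moved rigidly at random and conditioned to meet. The conditioning makes sense exactly when the codimensions of the sets sum to at most $n$. In this setting the Burke–Deng theorem says that the linear regularity constant $\kappa$ is almost surely finite. We prove that
$$
\mathbb P(\kappa>t)\le (12n/t)^2\qquad\text{and}\qquad \mathbb E\,\kappa\le 24n .
$$
The same bounds hold for a larger constant that measures additive regularity itself. Both are optimal up to the numerical factors. The improvement is one in measure, and necessarily so: two segments crossing at a small angle show that no bound of this kind holds in every position.

Section 2 records the results that we use. Section 3 is deterministic. There we bound the worst decomposition of a normal vector by the average decomposition plus a correction term, and we give a Hardy inequality that controls this term. In Section 4 we compute the law of the decomposition of a Gaussian vector and prove the main result, Theorem 4. We then apply it to bounded pieces of unbounded sets and to a projection method. A computation with Gaussian matrices is left to Appendix A.

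## 2. Basic results and notation

Throughout, $n\ge2$ and $N\ge2$. Let $C_1,\dots,C_N\subset\mathbb R^n$ be closed convex sets with $C=\bigcap_iC_i\neq\emptyset$, and let $x\in C$. Following [5], the cones $N_{C_i}(x)$ are *additively regular* if the relations $z_i\in N_{C_i}(x)$ and $\sum_iz_i=0$ force $-z_i\in N_{C_i}(x)$ for all $i$. They are *strongly additively regular* if these relations force $z_i=0$ for all $i$. Strong CHIP and property (G) at $x$ are, respectively, the conditions
$$
N_C(x)=\sum_{i=1}^NN_{C_i}(x), \tag{1}
$$
$$
\alpha\mathbb B\cap\sum_{i=1}^NN_{C_i}(x)\subset\sum_{i=1}^N\big(\mathbb B\cap N_{C_i}(x)\big). \tag{2}
$$

**Theorem 1.** [5, Theorem 7]

1. *If the cones $N_{C_i}(x)$ are additively regular at $x\in C$, then (1) holds, and (2) holds for some $\alpha>0$.*
2. *If they are additively regular at each point of $C\cap r\mathbb B$, then one $\alpha>0$ serves for all these points. If they are additively regular at each point of $C$, then the collection is boundedly linearly regular.*
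3. *If $\bigcap_i\operatorname{ri}(C_i)\ne\emptyset$, then they are additively regular at each point of $C$.*

For the sharpness of our bound we need the classical distribution of principal angles.

**Theorem 2.** [9] *Let $1\le p\le q$ and $p+q=n$. Take independent, uniformly distributed subspaces of $\mathbb R^n$ of dimensions $p$ and $q$. The squared cosines $x_1,\dots,x_p\in(0,1)$ of their principal angles have joint density proportional to*
$$
\prod_{j}x_j^{(q-p-1)/2}(1-x_j)^{-1/2}\prod_{i<j}|x_i-x_j| .
$$

We also use three standard facts about the intrinsic volumes $V_0,\dots,V_n$ of nonempty compact convex sets [18]. They are continuous in the Hausdorff metric. One has $V_j(K)>0$ if and only if $j\le\dim K$. Finally, for a polytope $P$,
$$
V_j(P)=\sum_{\dim F=j}\operatorname{vol}_j(F)\,\operatorname{ext}(F). \tag{3}
$$
The sum is over faces of $P$. Here $\operatorname{ext}(F)$ is the fraction of the unit sphere of $(F-F)^\perp$ lying in the normal cone $N_P(F)$ at relative interior points of $F$, and $\operatorname{ext}(F)=1$ if $\dim F=n$.

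Our notation follows [5, 17]. Norms are Euclidean, $\mathbb B$ is the closed unit ball, $\operatorname{dist}(y\mid C)$ is the distance to $C$, and $\psi^*_C$ is the support function of $C$. For $z=(z_1,\dots,z_N)\in(\mathbb R^n)^N$ we put $\|z\|^2=\sum_i\|z_i\|^2$. Let
$$
Z=\Big\{a\in(\mathbb R^n)^N\ \Big|\ \sum_ia_i=0\Big\},
$$
and let $\Pi$ be the orthogonal projection onto $Z$. Thus $z=\Pi z+(w/N,\dots,w/N)$, where $w=\sum_iz_i$. Interiors, boundaries and volumes of subsets of $Z$ are taken in $Z$. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^n$, independent of all sets and subspaces, and $\mathbb E_\xi$ is the expectation over $\xi$ alone.

## 3. The modulus of additive regularity

In this section $C_1,\dots,C_N$ are compact convex sets with $C=\bigcap_iC_i\ne\emptyset$.

**Definition 1.** *A splitting of $w\in\mathbb R^n$ is a tuple $z$ such that $\sum_iz_i=w$ and, for some $x\in C$, $z_i\in N_{C_i}(x)$ for all $i$. The additive regularity constant is the least $\gamma$ such that*
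$$
\|z\|\le\gamma\,\Big\|\sum_iz_i\Big\|\quad\text{for every splitting } z. \tag{4}
$$
*The linear regularity constant is the least $\kappa$ such that*
$$
\operatorname{dist}(y\mid C)\le\kappa\Big(\sum_i\operatorname{dist}(y\mid C_i)^2\Big)^{1/2}\quad\text{for all } y\in\mathbb R^n. \tag{5}
$$
*Either constant is $+\infty$ if no finite value works.*

Thus $1/\kappa$ is the modulus of $C$ as a set of weak sharp minima for the residual in (5). If $\gamma<\infty$, then at each point of $C$ the normal cones are strongly additively regular, (1) holds, and (2) holds with $\alpha=1/\gamma$.

If $z$ is a splitting of $w$ at $x$, then $x$ maximizes $\langle w,\cdot\rangle$ on $C$ and
$$
\sum_i\psi^*_{C_i}(z_i)=\psi^*_C(w). \tag{6}
$$
Conversely, suppose that $\sum_iz_i=w$ and that the left side of (6) is at most the right side. At any maximizer $x$, the nonnegative numbers $\psi^*_{C_i}(z_i)-\langle z_i,x\rangle$ must then vanish, so $z$ is a splitting. Hence the splittings of $w$ form a closed convex set. When this set is nonempty, we write $z(w)$ for its element of least norm.

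For $a\in Z$ put $C(a)=\bigcap_i(C_i+a_i)$. This set is nonempty exactly when $c+a\in Z^\perp$ for some $c\in C_1\times\dots\times C_N$. Therefore
$$
D:=\{a\in Z\mid C(a)\ne\emptyset\}=-\Pi(C_1\times\dots\times C_N).
$$
The map $a\mapsto C(a)$ has compact convex graph, so $a\mapsto\psi^*_{C(a)}(w)$ is concave and upper semi-continuous on $D$.

**Lemma 1.** *At any given point of $C$, the normal cones are strongly additively regular if and only if $0\in\operatorname{int}(D)$. Suppose that this holds. Put $\rho=\operatorname{dist}(0\mid\operatorname{bdry}(D))$, and let $C_i\subset r\mathbb B$ for all $i$.*

1. *For all $\zeta\in Z$, $\ \rho\|\zeta\|\le\sum_i\psi^*_{C_i}(\zeta_i)$.*
2. *Every $w$ has a splitting, and every splitting $z$ of $w$ satisfies*
$$
\psi^*_{C(a)}(w)\le\psi^*_C(w)+\langle z,a\rangle\quad\text{for all } a\in D.
$$
3. *One has $\kappa\le\gamma\le1+2r/\rho$, and $\|z(w)\|\le\kappa\|w\|$ for all $w$.*

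*Proof.* For $\zeta\in Z$ and $x\in C$,
$$
\psi_D^*(-\zeta)=\sum_i\psi^*_{C_i}(\zeta_i)=\sum_i\big(\psi^*_{C_i}(\zeta_i)-\langle\zeta_i,x\rangle\big).
$$
The last sum is nonnegative, and it vanishes exactly when $\zeta_i\in N_{C_i}(x)$ for all $i$. Also, $0\in\operatorname{int}(D)$ exactly when $\psi^*_D>0$ on $Z\setminus\{0\}$. This proves the first assertion. Part 1 follows from the same identity, since $D$ contains the ball of radius $\rho$ in $Z$.

2. To obtain a splitting, apply Theorem 1 at a maximizer of $\langle w,\cdot\rangle$ on $C$. If $y\in C(a)$, then $y-a_i\in C_i$, so $\langle w,y\rangle\le\sum_i\psi^*_{C_i}(z_i)+\langle z,a\rangle$. Now use (6).

3. Let $z$ be a splitting of $w$. By Part 1 and (6),
$$
\rho\|\Pi z\|\le\sum_i\psi^*_{C_i}(z_i-w/N)\le\psi_C^*(w)+r\|w\|\le2r\|w\|.
$$
Hence $\gamma\le1+2r/\rho$. Next, let $x$ be the projection of a point $y$ onto $C$, and let $z$ be a splitting of $y-x$. Then
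$$
\|y-x\|^2=\sum_i\langle z_i,y-x\rangle\le\sum_i\|z_i\|\operatorname{dist}(y\mid C_i), \tag{7}
$$
and the Cauchy–Schwarz inequality gives $\kappa\le\gamma$.

Finally, put $f(y)=\operatorname{dist}\big((y,\dots,y)\mid\prod_iC_i\big)$, and let $w\in N_C(x)$ be a unit vector. Then $\langle w,y-x\rangle\le\operatorname{dist}(y\mid C)\le\kappa f(y)$ for all $y$, so $w\in\kappa\,\partial f(x)$. By the chain rule [17, Theorem 23.9], $\partial f(x)$ consists of the sums $\sum_iz_i$ with $z_i\in N_{C_i}(x)$ and $\|z\|\le1$. Thus $\|z(w)\|\le\kappa$. □

*Remark 1.* The arguments in Lemma 1 are standard, and the bound $1+2r/\rho$ is an estimate of the type found in [8, 16]. We use it only to know that splittings are bounded. The next bound does not involve the sizes of the sets $C_i$.

**Proposition 1.** *Suppose that $0\in\operatorname{int}(D)$, and set*
$$
M=\mathbb E_\xi\|z(\xi)\|,\qquad W=\mathbb E_\xi\,\psi^*_C(\xi).
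$$
*Then*
$$
\gamma\le\sqrt{2\pi}\,\Big(M+\frac W\rho\Big). \tag{8}
$$

*Proof.* The only splitting of $0$ is $0$, so it suffices to bound a splitting $z$ of a unit vector $w$ at a point $x\in C$. A common translation of the sets changes neither the splittings nor $D$ nor $W$, so we may take $x=0$. Then $\psi^*_{C_i}(z_i)=0$ for all $i$, and $\psi^*_C\ge0$.

Let $h(\xi)=\sqrt{2\pi}$ if $\langle\xi,w\rangle<0$, and $h(\xi)=0$ otherwise. Then $\mathbb E_\xi[h(\xi)\xi]=-w$, and hence
$$
\zeta=z+\mathbb E_\xi[h(\xi)z(\xi)]
$$
lies in $Z$. Part 1 of Lemma 1, the sublinearity of support functions, and (6) give
$$
\rho\|\zeta\|\le\sum_i\psi^*_{C_i}(\zeta_i)\le\mathbb E_\xi\big[h(\xi)\psi^*_C(\xi)\big]\le\sqrt{2\pi}\,W .
$$
Since $\|z\|\le\|\zeta\|+\sqrt{2\pi}\,M$, we obtain (8). □

When the sets are translated, $W$ becomes a concave function of the translation, and its gradient has norm at most $M$. The following weak form of Hardy's inequality will let us control the second term in (8) by the first.

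**Lemma 2.** *Let $D\subset Z$ be a polytope with nonempty interior, and put $\rho(a)=\operatorname{dist}(a\mid\operatorname{bdry}(D))$. Let $W$ be a continuous concave function on $D$ that vanishes on $\operatorname{bdry}(D)$. For $T>0$ let $A=\{a\in\operatorname{int}(D)\mid W(a)>T\rho(a)\}$. Then*
$$
T\operatorname{vol}(A)\le\int_A\|\nabla W(a)\|\,da .
$$

*Proof.* For a facet $\Phi$ of $D$ with inner unit normal $u$, let $D^\Phi$ be the set of $a\in D$ with $\rho(a)=\operatorname{dist}(a\mid\operatorname{aff}\Phi)$. These sets cover $D$ and overlap in null sets.

If $a\in D^\Phi$, the ball of radius $\rho(a)$ about $a$ lies in $D$ and touches $\operatorname{aff}\Phi$ at a point $y\in\Phi$. The smaller balls internally tangent to it at $y$ also lie in $D$. Hence
$$
D^\Phi=\{y+su\mid y\in\Phi,\ 0\le s\le\ell(y)\}
$$
for some function $\ell\ge0$, and $\rho(y+su)=s$ on this set.

Fix $y\in\Phi$. Since $W$ is concave and $W(y)=0$, the quotient $W(y+su)/s$ is nonincreasing in $s$. The values $s\le\ell(y)$ with $y+su\in A$ therefore form an interval with endpoints $0$ and $b(y)$, where we put $b(y)=0$ if there are none. By continuity,
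$$
T\,b(y)\le W(y+b(y)u)=\int_0^{b(y)}\frac{d}{ds}W(y+su)\,ds .
$$
Since $W$ is differentiable almost everywhere, integrating over $y\in\Phi$ and summing over the facets gives the result. □

*Remark 2.* Integration along inner normals is the usual route to Hardy's inequality on convex domains; see [11]. What matters here is that the constant does not depend on the dimension of $Z$.

## 4. Linear regularity in random position

Let $C_1,\dots,C_N\subset\mathbb R^n$ be nonempty compact convex sets, which need not meet. Since a common translation has no effect on $\kappa$ or $\gamma$, we take translations in $Z$. A *position* is a pair $g=(R,a)\in SO(n)^N\times Z$, and we write
$$
C_i^g=R_iC_i+a_i,\qquad C^g=\bigcap_iC_i^g,\qquad\Omega=\{g\mid C^g\ne\emptyset\}.
$$
Let $\mu$ be the product of the Haar probability measure on $SO(n)^N$ and Lebesgue measure on $Z$. It will follow from Theorem 3 that $\mu(\Omega)>0$ if and only if
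$$
\sum_{i=1}^N(n-\dim C_i)\le n. \tag{9}
$$
This holds, in particular, when all the sets have interior points.

**Definition 2.** *Under (9), the sets are in random position if $g$ has the law $\mathbb P=\mu(\,\cdot\cap\Omega)/\mu(\Omega)$.*

Up to a common rigid motion, this is the usual kinematic measure of integral geometry [18], conditioned on the sets meeting.

The section of $\Omega$ at $R$ is the compact convex set $D_R=-\Pi(\prod_iR_iC_i)$. Its boundary is null, so the open set $\Omega^\circ=\{(R,a)\mid a\in\operatorname{int}(D_R)\}$ has full measure in $\Omega$. For $g\in\Omega^\circ$, Section 3 applies to the sets $C_i^g$ with $D=D_R-a$.

We now regard $\kappa,\gamma,\rho,M,W$ as functions of $g$, and write $z^g(w)$ for the least-norm splitting. All of these are Borel functions on $\Omega^\circ$, because $C^g$ and the set of splittings are locally bounded and have closed graphs in $g$ and $(g,w)$, respectively.

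We first treat polytopes. For a tuple $F=(F_1,\dots,F_N)$ of nonempty faces of polytopes $C_1,\dots,C_N$, put
$$
k_i=n-\dim F_i,\qquad L_i=R_i(F_i-F_i)^\perp,\qquad D_{R,F}=-\Pi\Big(\prod_iR_iF_i\Big).
$$
Call $F$ *complementary* if $\sum_ik_i=n$. Call $R$ *generic* if $\dim\sum_iL_i=\min\{n,\sum_ik_i\}$ for every $F$. Almost every $R$ is generic, since a uniformly distributed subspace is the span of independent Gaussian vectors.

For subspaces $L_i$ whose dimensions sum to $n$, let $[L_1,\dots,L_N]$ be the absolute value of the determinant formed from orthonormal bases of the $L_i$.

**Lemma 3.** *Let the sets $C_i$ be polytopes, and let $R$ be generic.*

1. *If $a\in\operatorname{bdry}(D_R)$, then $C^{(R,a)}$ is a singleton.*
2. *For almost every $a\in D_R$, the vertices of $C^{(R,a)}$ correspond bijectively to the complementary tuples $F$ with $a\in D_{R,F}$. The vertex $x_F$ corresponding to $F$ lies in $\operatorname{ri}(R_iF_i+a_i)$ for all $i$.*
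3. *If $F$ is complementary, then*
$$
\operatorname{vol}(D_{R,F})=N^{-n/2}\,[L_1,\dots,L_N]\prod_i\operatorname{vol}_{n-k_i}(F_i).
$$

*Proof.* Write $g=(R,a)$. Each $x\in C^g$ determines a unique tuple $F$ with $x\in\operatorname{ri}(R_iF_i+a_i)$ for all $i$. For this tuple, $N_{C_i^g}(x)\subset L_i$.

1. Suppose that $C^g$ contains a nontrivial segment, and let $F$ be the tuple of its midpoint $x$. The segment lies in each $R_iF_i+a_i$, so $\sum_iL_i\ne\mathbb R^n$. By genericity this sum is direct. The normal cones at $x$ are therefore strongly additively regular, and Lemma 1 gives $a\in\operatorname{int}(D_R)$.

2. If $\sum_ik_i>n$, then $\dim\prod_iF_i<\dim Z$, so $D_{R,F}$ is null. Take $a$ outside these finitely many null sets. The tuple of any $x\in C^g$ then has $\sum_ik_i\le n$. If the inequality is strict, the faces have a common direction and $x$ is not a vertex. So the tuple of a vertex is complementary.

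Conversely, let $F$ be complementary with $a\in D_{R,F}$. The faces $R_iF_i+a_i$ meet, and they meet in a single point because $\sum_iL_i=\mathbb R^n$. This point is an intersection of faces, and hence a vertex of $C^g$. Its tuple is $F$, since any smaller tuple has $\sum_ik_i>n$.

3. Complementary minors of an orthogonal matrix have the same absolute value. Hence the factor by which $\Pi$ scales volume on $\prod_iL_i^\perp$ equals the factor by which the projection onto $Z^\perp$ scales volume on $\prod_iL_i$. Up to an isometry, the latter projection is $z\mapsto N^{-1/2}\sum_iz_i$. The factor is therefore $N^{-n/2}[L_1,\dots,L_N]$. □

Let $\mathcal K$ be the set of tuples $k=(k_1,\dots,k_N)$ of nonnegative integers with sum $n$. For $k\in\mathcal K$, take independent uniformly distributed subspaces $L_i$ of dimensions $k_i$, and put $\omega_k=\mathbb E\,[L_1,\dots,L_N]>0$. Reweight the law of these subspaces by the density $[L_1,\dots,L_N]/\omega_k$. Let $\nu_k$ be the resulting law of the tuple of components of $\xi$ in $L_1\oplus\dots\oplus L_N$.

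The laws $\nu_k$ do not depend on the sets $C_i$. The next result shows that the sets affect the law of $z^g(\xi)$ only through the weights
$$
v_k=N^{-n/2}\,\omega_k\prod_{i=1}^NV_{n-k_i}(C_i).
$$

**Theorem 3.** *Let $C_1,\dots,C_N$ be nonempty compact convex sets. For every bounded Borel function $f$ on $(\mathbb R^n)^N$,*
$$
\int_{\Omega^\circ}\mathbb E_\xi f(z^g(\xi))\,d\mu(g)=\sum_{k\in\mathcal K}v_k\int f\,d\nu_k . \tag{10}
$$
*In particular, $\mu(\Omega)=\sum_kv_k$, and this is positive if and only if (9) holds.*

*Remark 3.* The case $f=1$ is the classical iterated kinematic formula, and the summation over faces below is the classical way to prove such formulas [18, Chapters 5 and 6]. Intersection formulas that keep track of normal vectors appear in [7, 15]. Theorem 3 is a variant of these, adapted to splittings.

*Proof.* First let the sets be polytopes. Fix a generic $R$ and a point $a\in\operatorname{int}(D_R)$ as in Part 2 of Lemma 3. For complementary $F$, let $z^F(\xi)$ be the tuple of components of $\xi$ in $\bigoplus_iL_i$.

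Almost surely, $\langle\xi,\cdot\rangle$ has a unique maximizer on $C^g$, and it is a vertex. By (1), the vertex $x_F$ is a maximizer exactly when $z_i^F(\xi)\in R_iN_{C_i}(F_i)$ for all $i$. In that case $z^F(\xi)$ is the only splitting of $\xi$. Integration over $a$ gives
$$
\int_{D_R}\mathbb E_\xi f(z^g(\xi))\,da=\sum_{F}\operatorname{vol}(D_{R,F})\;\mathbb E_\xi\Big[f(z^F(\xi))\prod_i\mathbf 1\{z_i^F(\xi)\in R_iN_{C_i}(F_i)\}\Big],
$$
where the sum is over complementary tuples.

Now integrate the term of $F$ over $R$. By invariance of Haar measure we may replace each $R_i$ by $R_iS_i$, where the $S_i$ are independent and $S_i$ is uniformly distributed in the stabilizer of $(F_i-F_i)^\perp$ in $SO(n)$. This changes neither $L_i$ nor $z^F(\xi)$ nor $\operatorname{vol}(D_{R,F})$.

If $k_i>0$, then $z_i^F(\xi)\ne0$ almost surely, and the stabilizer acts transitively on the unit sphere of $(F_i-F_i)^\perp$ because $n\ge2$. Averaging over $S_i$ therefore replaces the $i$th indicator by $\operatorname{ext}(F_i)$. If $k_i=0$, both equal $1$. By Part 3 of Lemma 3, the term of $F$ integrates to
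$$
N^{-n/2}\,\omega_k\prod_i\big(\operatorname{vol}_{n-k_i}(F_i)\operatorname{ext}(F_i)\big)\int f\,d\nu_k .
$$
Summing over $F$ and using (3) proves (10) for polytopes.

For general sets it suffices to treat bounded continuous $f$. Choose polytopes $P_{i,j}$ that decrease to $C_i$ as $j\to\infty$, and mark the associated objects with a subscript $j$. By compactness, $\Omega_j$ decreases to $\Omega$, so $\mu(\Omega_j\setminus\Omega)\to0$. For $g\in\Omega^\circ$ we have $\rho_j\ge\rho>0$. Hence the sequence $z_j^g(w)$ is bounded, by Lemma 1. Passing to the limit in the inequalities that define normal vectors shows that each of its cluster points is a splitting of $w$ for the sets $C_i^g$.

For fixed $R$ and $w$, the concave function $a\mapsto\psi^*_{C^{(R,a)}}(w)$ is differentiable almost everywhere in $\operatorname{int}(D_R)$. At a point of differentiability, Part 2 of Lemma 1 shows that $\Pi z$ equals the gradient for every splitting $z$ of $w$. The splitting is then unique. Thus $z_j^g(\xi)\to z^g(\xi)$ for almost every $(g,\xi)$. Dominated convergence and the continuity of intrinsic volumes give (10).

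Finally, $v_k>0$ exactly when $k_i\ge n-\dim C_i$ for all $i$. Such a $k\in\mathcal K$ exists exactly when (9) holds. □

Under (9), define
$$
\tau_k=\sum_{i<j}k_ik_j,\qquad\tau=\frac{\sum_kv_k\tau_k}{\sum_kv_k}.
$$
Since $2\tau_k=n^2-\sum_ik_i^2$, we have $\tau\le n(n-1)/2$ for every $N$. Lemma 4 in Appendix A gives two tail estimates for each law $\nu_k$. By Theorem 3 they yield, for the joint law of $(g,\xi)$,
$$
\mathbb P\big(\|z^g(\xi)\|>\|\xi\|+t\big)\le\frac{\tau}{t^2}\quad(t>0), \tag{11}
$$
$$
\liminf_{t\to\infty}\,t^2\,\mathbb P\big(\|z^g(\xi)\|>t\|\xi\|\big)\ge\frac\tau n. \tag{12}
$$
These concern a single random normal direction. Our main theorem passes from one direction to all of them at once.

**Theorem 4.** *Let $n,N\ge2$. Let $C_1,\dots,C_N\subset\mathbb R^n$ be nonempty compact convex sets that satisfy (9), placed in random position.*

1. *For every $t>0$,*
$$
\mathbb P\big(\gamma>\sqrt{8\pi n}+t\big)\le\frac{64\pi\tau}{t^2}. \tag{13}
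$$
*Consequently,*
$$
\mathbb P(\kappa>t)\le\mathbb P(\gamma>t)\le\Big(\frac{12n}{t}\Big)^2\qquad\text{and}\qquad\mathbb E\,\kappa\le\mathbb E\,\gamma\le24n. \tag{14}
$$
*In particular, for each $\alpha>0$, with probability at least $1-(12n\alpha)^2$ the moved sets satisfy (1) and (2) at every point of their intersection, and satisfy (5) with the constant $1/\alpha$.*

2. *One has $\liminf_{t\to\infty}t^2\,\mathbb P(\kappa>t)\ge\tau/n$. If no $C_i$ is a singleton, then $\tau>0$, and so $\mathbb E\,\kappa^2=\infty$.*

3. *Suppose that the sets are polytopes with $\dim C_1=p$, $\dim C_2=n-p$ and $\dim C_i=n$ for $i>2$, where $1\le p\le n/2$. Then*
$$
\mathbb P(\kappa>t)=1-(1-t^{-2})^{p(n-p)}\quad\text{for all } t\ge1. \tag{15}
$$

*Proof.* 1. Let $A\subset\Omega^\circ$ be a Borel set. Since $\xi$ is independent of $g$ and $\mathbb E\|\xi\|\le\sqrt n$, the estimate (11) gives
$$
\mathbb E[M\mathbf 1_A]\le\sqrt n\,\mathbb P(A)+\int_0^\infty\min\{\mathbb P(A),\tau/t^2\}\,dt=\sqrt n\,\mathbb P(A)+2\sqrt{\tau\,\mathbb P(A)} .
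$$
Fix $u>0$ and put $T=\sqrt n+u$. We have shown that
$$
T\,\mathbb P(A)\le\mathbb E[M\mathbf 1_A]\quad\Longrightarrow\quad\mathbb P(A)\le4\tau/u^2. \tag{16}
$$
Taking $A=\{M>T\}$ gives $\mathbb P(M>T)\le4\tau/u^2$. We claim that also
$$
\mathbb P(W>T\rho)\le4\tau/u^2. \tag{17}
$$

Suppose first that the sets are polytopes. Fix a generic $R$ for which the polytope $D_R$ has interior points. The function $W(a)=\mathbb E_\xi\psi^*_{C^{(R,a)}}(\xi)$ is nonnegative, concave and upper semi-continuous on $D_R$. It vanishes on the boundary by Part 1 of Lemma 3, and is therefore continuous on $D_R$.

Taking expectations in Part 2 of Lemma 1 shows that $\Pi\,\mathbb E_\xi z^g(\xi)$ is a supergradient of $W$ at each interior point $a$. Hence $\|\nabla W\|\le M$ almost everywhere. We apply Lemma 2 and integrate over $R$. This shows that $A=\{W>T\rho\}$ satisfies the hypothesis of (16), which proves (17) for polytopes.

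For general sets, use the polytopes $P_{i,j}$ from the proof of Theorem 3. On $\Omega^\circ$ we have $W_j\ge W$. We also have $\rho_j\to\rho$, because $D_{R,j}\to D_R$ in the Hausdorff metric. So each position with $W>T\rho$ satisfies $W_j>T\rho_j$ for all large $j$. The total measures $\mu(\Omega_j)$ converge to $\mu(\Omega)$, and the corresponding values of $\tau$ converge by the continuity of intrinsic volumes. Fatou's lemma now gives (17).

Outside the events $\{M>T\}$ and $\{W>T\rho\}$, Proposition 1 yields
$$
\gamma\le2\sqrt{2\pi}\,T=\sqrt{8\pi n}+\sqrt{8\pi}\,u .
$$
The two events have total probability at most $8\tau/u^2$. The choice $u=t/\sqrt{8\pi}$ gives (13).

To deduce (14), put $b_0=\sqrt{8\pi n}$ and $b_1=\sqrt{64\pi\tau}$. Then
$$
b_0+b_1\le\sqrt{8\pi n}\,\big(1+2\sqrt{n-1}\big)\le\sqrt{40\pi}\,n<12n .
$$
For $t>b_0+b_1$, inequality (13) gives
$$
\mathbb P(\gamma>t)\le \frac{b_1^2}{(t-b_0)^2}\le\frac{(b_0+b_1)^2}{t^2}.
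$$
For smaller $t$ the last bound is at least $1$. Integrating $\min\{1,(12n/t)^2\}$ over $t>0$ gives $\mathbb E\,\gamma\le24n$. The remaining assertions follow from $\kappa\le\gamma$ and the comments after Definition 1.

2. By Lemma 1, $\|z^g(\xi)\|\le\kappa\|\xi\|$, so the lower bound follows from (12). Suppose that no set is a singleton. We need a $k$ with $v_k>0$ and at least two positive entries. If two of the sets have positive codimension, any $k$ with $v_k>0$ will do. Otherwise we may assume that $\dim C_i=n$ for $i\ge2$, and take $k=(n-1,1,0,\dots,0)$.

3. Put $q=n-p$. The only complementary tuple is $F=(C_1,\dots,C_N)$. By Lemma 3, $C^g$ is almost surely a single point, and the normal cones there are $L_1,L_2,\{0\},\dots,\{0\}$. Splittings are unique, so $\kappa=\gamma$ by Lemma 1.

Let $c$ be the largest cosine of a principal angle between $L_1$ and $L_2$. The minimum of $\|z_1+z_2\|^2$ over $z_i\in L_i$ with $\|z_1\|^2+\|z_2\|^2=1$ is $1-c$. Thus $\kappa=(1-c)^{-1/2}$.

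By Part 3 of Lemma 3, the law of $(L_1,L_2)$ under $\mathbb P$ is the uniform law reweighted by $[L_1,L_2]$. In the notation of Theorem 2, this weight is $\prod_j(1-x_j)^{1/2}$, and it cancels the factors $(1-x_j)^{-1/2}$. The remaining density is homogeneous of degree $pq/2-p$ in the $p$ variables $x_j$. By scaling,
$$
\mathbb P(c\le s)=\mathbb P\big(\max_jx_j\le s^2\big)=s^{pq}\quad(0\le s\le1).
$$
Taking $s=1-t^{-2}$ proves (15). □

*Remark 4.* Take $p=\lfloor n/2\rfloor$ in Part 3, and put $m=\lfloor n^2/4\rfloor$. Then (15) gives $\mathbb P(\kappa>t)\ge m/(2t^2)$ for all $t\ge\sqrt m$. So both estimates in (14) are optimal up to absolute constants, for all $n$ and $N$. This remains true among sets with interior points. Indeed, if such sets decrease to the sets of Part 3, then $\liminf_j\kappa_j\ge\kappa$ at each position in $\Omega$, and Fatou's lemma applies.

*Remark 5.* The constant $\tau/n$ in Part 2 is nearly attained. For two unit balls whose centers are at distance $d\in[\sqrt2,2)$, one finds $\kappa=(2-d^2/2)^{-1/2}$, and hence $t^2\,\mathbb P(\kappa>t)\to n/4$. For radii $r_1$ and $r_2$, the measure $\mu(\Omega)$ is proportional to $(r_1+r_2)^n$. By homogeneity, the weights $v_k$ for equal radii are proportional to binomial coefficients, which gives $\tau/n=(n-1)/4$.

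*Remark 6.* Random translations alone do not give a bound that is independent of the sets. Two segments in the plane that make an angle $\vartheta\in(0,\pi/2]$ have $\kappa=(1-\cos\vartheta)^{-1/2}$ for almost every translation in which they meet.

Part 2 of Theorem 1 treats unbounded sets on bounded pieces. Theorem 4 can be localized in a similar way, with a probability bound that does not depend on the radius.

**Corollary 1.** *Let $C_1,\dots,C_N$ be closed convex sets that satisfy (9), and let $r>0$ be such that each of them meets $\operatorname{int}(r\mathbb B)$. Let $g$ be a random position of the sets $C_i\cap r\mathbb B$, and let $\alpha>0$. With probability at least $1-(12n\alpha)^2$, the sets $C_i^g$ satisfy (1) and (2) at every point of $\bigcap_i(C_i\cap\operatorname{int}(r\mathbb B))^g$.*

*Proof.* The truncation changes neither the dimensions of the sets nor their normal cones at the points in question. If the truncated collection has $\gamma\le1/\alpha$, these cones are strongly additively regular and satisfy (2). Theorem 1 then gives (1), and (14) bounds the probability. □

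We close this section with the maximum form of linear regularity used in [3, 5], and its standard consequence for projections [2, 8].

**Corollary 2.** *Under the hypotheses of Theorem 4, let $0<\delta<1$ and put*
$$
\alpha=\frac{\sqrt\delta}{12n\sqrt{\min\{n,N\}}}.
$$
*With probability at least $1-\delta$,*
$$
\alpha\operatorname{dist}(y\mid C^g)\le\max_i\operatorname{dist}(y\mid C_i^g)\quad\text{for all } y\in\mathbb R^n. \tag{18}
$$
*On this event, let $y^0$ be arbitrary and let $y^{l+1}$ be the projection of $y^l$ onto a farthest set $C_i^g$. Then*
$$
\operatorname{dist}(y^l\mid C^g)\le(1-\alpha^2)^{l/2}\operatorname{dist}(y^0\mid C^g).
$$

*Proof.* By (14), $\gamma\le12n/\sqrt\delta$ with probability at least $1-\delta$. By Carathéodory's theorem for cones, each $w$ has a splitting with at most $\min\{n,N\}$ nonzero entries. For such a splitting, $\sum_i\|z_i\|\le\|w\|/\alpha$. Using it in (7) gives (18).

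For every $x\in C^g$ we have $\|y^{l+1}-x\|^2\le\|y^l-x\|^2-\|y^{l+1}-y^l\|^2$. Take $x$ nearest to $y^l$ and apply (18). □

## A. Splittings along random subspaces

The proof below represents subspaces by Gaussian matrices, a device familiar from the study of condition numbers [4, 6].

**Lemma 4.** *Let $k\in\mathcal K$, let $z$ have the law $\nu_k$, and write $\xi=\sum_iz_i$. Then*
$$
\mathbb P(\|z\|>\|\xi\|+t)\le\frac{\tau_k}{t^2}\quad(t>0),\qquad\liminf_{t\to\infty}t^2\,\mathbb P(\|z\|>t\|\xi\|)\ge\frac{\tau_k}{n}.
$$

*Proof.* Divide the columns of an $n\times n$ matrix $G$ into blocks $G_i$ of $k_i$ columns, and let $L_i$ be the range of $G_i$. If $G$ is standard Gaussian, the $L_i$ are independent and uniformly distributed, and they are independent of the matrices $G_i^TG_i$. Moreover,
$$
|\det G|=[L_1,\dots,L_N]\prod_i\det(G_i^TG_i)^{1/2}.
$$
The reweighted law in the definition of $\nu_k$ is therefore obtained by giving $G$ a density proportional to $|\det G|\exp(-\|G\|^2/2)$. Here $\|G\|$ is the Frobenius norm.

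Put $\lambda=G^{-1}\xi$, $s=\|\lambda\|$ and $\theta=\lambda/s$. The pair $(G,\lambda)$ has density proportional to
$$
(\det G)^2\exp\big(-(\|G\|^2+\|G\lambda\|^2)/2\big).
$$
Substitute $H=G(I+\lambda\lambda^T)^{1/2}$. Then
$$
\|H\|^2=\|G\|^2+\|G\lambda\|^2,\qquad(\det G)^2=\frac{(\det H)^2}{1+s^2},\qquad dG=(1+s^2)^{-n/2}\,dH .
$$
So $(H,\lambda)$ has density proportional to
$$
(\det H)^2\exp(-\|H\|^2/2)\cdot(1+s^2)^{-(n+2)/2}.
$$
It follows that $H$, $s$ and $\theta$ are independent, that $\theta$ is uniform on the unit sphere, and that
$$
\mathbb P(s>t)=1-(1+t^{-2})^{-n/2}\le\frac n{2t^2},\qquad\lim_{t\to\infty}t^2\,\mathbb P(s>t)=\frac n2. \tag{A.1}
$$

Let $\theta^i$ be obtained from $\theta$ by setting the coordinates outside the $i$th block to zero. Put $\beta_i=\|\theta^i\|^2$ and $\eta_i=\theta^i-\beta_i\theta$. Then $\sum_i\beta_i=1$, $\eta_i\perp\theta$ and $\|\eta_i\|^2=\beta_i-\beta_i^2$. Since $G$ and $H$ agree on $\theta^\perp$,
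$$
z_i=sG\theta^i=\beta_i\xi+sH\eta_i,\qquad\xi=\frac{s}{\sqrt{1+s^2}}\,H\theta .
$$
With $Y=(\sum_i\|H\eta_i\|^2)^{1/2}$, we obtain
$$
sY-\|\xi\|\le\|z\|\le sY+\|\xi\|,\qquad\|\xi\|\le\|H\theta\|. \tag{A.2}
$$
The pair $(Y,\|H\theta\|)$ is independent of $s$.

The function $(\det H)^2$ is homogeneous of degree two in each column. Passing to polar coordinates in each column shows that the squared column lengths of $H$ are independent $\chi^2$ variables with $n+2$ degrees of freedom. Such a variable has mean $n+2$, and its reciprocal has mean $1/n$. The law of $H$ is invariant under right multiplication by orthogonal matrices, so the same holds for the images under $H$ of any two orthonormal vectors.

The product of the squares of two distinct coordinates of $\theta$ has mean $1/(n(n+2))$. Hence
$$
\mathbb E\sum_i\|\eta_i\|^2=\sum_{i\ne j}\mathbb E\,\beta_i\beta_j=\frac{2\tau_k}{n(n+2)}.
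$$
Conditioning on $\theta$ now gives
$$
\mathbb E\,Y^2=\frac{2\tau_k}{n},\qquad\mathbb E\,\frac{Y^2}{\|H\theta\|^2}=\frac{2\tau_k}{n^2}.
$$
By (A.1) and (A.2),
$$
\mathbb P(\|z\|>\|\xi\|+t)\le\mathbb P(sY>t)\le\frac{n\,\mathbb E\,Y^2}{2t^2}=\frac{\tau_k}{t^2}.
$$
Finally, (A.2) gives $\|z\|/\|\xi\|\ge sY/\|H\theta\|-1$. By (A.1) and Fatou's lemma, the lower limit in the statement is at least $\frac n2\,\mathbb E\big[Y^2/\|H\theta\|^2\big]=\tau_k/n$. □
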